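# A Convergent Barrier Method for Definable Stackelberg and Min–Max Problems Without Constraint Qualifications or Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shimizu and Aiyoshi proved that a barrier method converges to the Stackelberg solution when the follower is strictly convex and always strictly feasible, and the leader's constraints are regular. We remove all three hypotheses by letting the leader compare barrier problems at several scales. The constraint sets are assumed compact, and the data continuous and definable in an o-minimal structure; this includes polynomial and real analytic data. If the approximating problems are solved globally to prescribed accuracy, their values converge to the optimistic Stackelberg value. Whenever a solution exists, every accumulation point is a solution; otherwise an auxiliary variable diverges. For subanalytic data one parameter schedule serves all problems, and for a solvable problem the error in value at stage $k$ is $O(2^{-k^\beta})$, with any prescribed $\beta<1$. With $n$ leader variables, $n+1$ of the barrier problems suffice for convergence of the values, and $n$ of them may not. The results extend to min–max and pessimistic problems. Definability cannot be replaced by $C^\infty$ smoothness for any Borel measurable method.**

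## I. Introduction

The subject of this paper is the convergence of barrier methods for Stackelberg and min–max problems in which the follower satisfies no regularity condition.

In the Stackelberg problem a leader moves first and a follower responds optimally. The min–max problem is the case of opposite objectives. Shimizu and Aiyoshi [14] replaced the follower's problem by an unconstrained barrier problem. Their Theorem 1 states that accumulation points of the resulting solutions are Stackelberg solutions. Besides continuity, compactness and solvability of the approximating problems, it has three hypotheses: the follower has a strictly feasible point for every decision of the leader; the follower is strictly convex; and the leader's strictly feasible decisions are dense among the feasible ones.

Later work has concentrated on error bounds and on convexity. For strongly convex, strictly feasible followers, the error of the logarithmic barrier with weight $r$ is $O(\sqrt r)$ [15], [7]. Linear followers are treated in [7] at decisions with a unique response. Nonunique responses can be handled by relaxing the value-function constraint of [16]; see [2] and [10]. Such schemes generally rely on continuity of the follower's optimal value. For polynomial data, the follower's feasible set in [6] does not depend on the leader, and the convergence theorem of [11] for general constraints assumes continuity of the optimal value at the limit.

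The closest result known to us is due to Royset [13], who needs neither convexity nor interior points and allows perturbed data. To prove accumulation points optimal, he assumes that the follower's value is calm at some solution. He also assumes either local calmness at the accumulation point or boundedness of a multiplier variable along the subsequence [13, Theorems 2.6 and 2.10]. These conditions can fail for polynomial data. For pessimistic problems, Parra and Salas [12] obtain optimal accumulation points when the worst-case cost is lower semicontinuous.

In this paper we assume only compactness and continuous definable data. The follower's optimal value may jump, multipliers may fail to exist, and the feasible set of the two-level problem need not be closed. We show that, for each decision of the leader, one among $n+1$ barrier problems at separated scales gives a reliable test of the follower's optimality. This yields the conclusion of [14] whenever a solution exists, together with a rate and a criterion for existence (Theorems 1–3). The same method also covers all the problems of [14], definable or not (Proposition 1). Section V shows that the number $n+1$ cannot be reduced for this method and that smoothness cannot replace definability.

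Two ideas are borrowed from other fields. Chains of separated scales, with length governed by the dimension, were used by Gabrielov and Vorobjov [5] to approximate definable sets. Comparing an approximation with all coarser ones resembles Lepskii's rule in statistics [9].

## II. Formulation of the Stackelberg Problem

Player 1, the leader, chooses $x\in X\subset R^n$ and has objective $f_1$ and vector constraint function $g_1$. Player 2 chooses $y\in R^{n_2}$ to minimize $f_2(x,y)$ over

$$S(x)=\{y\mid g_2(x,y)\le0,\ h_2(y)\le0\}.$$

Let $R(x)$ be the set of minimizers. The Stackelberg problem is

$$\min_{x,y}\ f_1(x,y)\quad\text{subject to }x\in X,\ \ g_1(x,y)\le0,\ \ y\in R(x).\tag{1}$$

For unique responses this is problem (3) of [14]. In general it is the optimistic formulation. We denote its feasible set by $\Gamma$ and its infimum by $v$, with $v=+\infty$ if $\Gamma=\emptyset$.

Write $z=(x,y)$ and $g=(g_2,h_2)\in R^m$. Let $G$ and $G_1$ be the largest components of $g$ and $g_1$, and let $\mathbf 1$ be a vector of ones. Our standing assumption is the following.

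a) The functions $f_1,f_2,g_1,g_2,h_2$ are continuous. The sets $X$ and $Y_1=\{y\mid h_2(y)\le\mathbf 1\}$ are compact. Some point of $W=X\times Y_1$ satisfies $g\le0$ and $g_1\le0$.

If $h_2$ is convex and $\{y\mid h_2(y)\le0\}$ is nonempty and compact, as in [14], then $Y_1$ is compact. For $0\le s\le1$, define

$$w(x,s)=\min_y\{f_2(x,y)\mid G(x,y)\le s\},\qquad w(x)=w(x,0).\tag{2}$$

A minimum over the empty set and a distance to the empty set are $+\infty$. By compactness, $w(x,s)$ increases to $w(x)$ as $s\downarrow0$.

## III. Approximate Technique Using Barrier Problems at Several Scales

Let $\phi$ be a nonnegative continuous function on the open negative orthant of $R^m$ that tends to $+\infty$ at every boundary point. Set $\phi=+\infty$ outside that orthant. Since $S(x)$ may have no interior, we shift the constraints. Let $\{s_k\}$, $\{\epsilon_k\}$, $\{\eta_k\}$ be nonincreasing sequences in $(0,1]$ tending to zero, and put

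$$P^k(x,y)=f_2(x,y)+r_k\phi(g(x,y)-s_k\mathbf 1),\qquad p^k(x)=\inf_yP^k(x,y).\tag{3}$$

The weights $r_k>0$ are chosen as follows.

b) $r_k\phi(g(x,y)-s_k\mathbf 1)\le s_k$ whenever $x\in X$ and $G(x,y)\le s_k/2$.

Such weights exist by compactness. For the inverse barrier $\phi(u)=-\sum_i1/u_i$, one may take $r_k=s_k^2/(2m)$. From b) and $\phi\ge0$,

$$w(x,s_k)\le p^k(x)\le w(x,s_k/2)+s_k\le w(x)+s_k.\tag{4}$$

The function $P^k$ is continuous with values in $(-\infty,+\infty]$, and it is infinite for $y\notin Y_1$. Hence $p^k$ is continuous in the same sense, and the infimum in (3) is attained when it is finite.

At stage $k$, the leader solves

$$\min_{x,y,c}\ f_1(x,y)+\eta_kc\tag{5a}$$

$$\text{subject to }x\in X,\quad c\ge0\tag{5b}$$

$$g_1(x,y)\le0,\quad g(x,y)\le0\tag{5c}$$

$$f_2(x,y)\le p^j(x)+c\,\epsilon_j,\qquad j=1,\dots,k.\tag{5d}$$

Thus the earlier barrier problems are retained, and the leader pays for the amount by which $y$ falls short of their optimal values. For each point satisfying (5c) with $x\in X$, the least admissible $c$ is finite, and it depends continuously on that point. So (5) has a solution. Let $v_k$ be its optimal value.

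We call $(z^k,c^k)$ an *approximate solution* of (5) if it satisfies (5b), violates each inequality in (5c) and (5d) by at most $s_k$, and has objective value at most $v_k+\eta_k$. Such a $z^k$ lies in $W$.

Next, we impose the structural assumption.

c) The sets $X$, $Y_1$ and the restrictions of $f_1,f_2,g_1,g_2,h_2$ to $W$ are definable in one o-minimal expansion of the real field.

The barrier $\phi$ need not be definable. The main example is the structure $\mathbb R_{\rm an}$ of globally subanalytic sets. It contains the restrictions to $W$ of polynomials and real analytic functions, and their finite maxima and minima, when $X$ and $Y_1$ are described by such functions. The larger structure $\mathbb R_{\rm an,exp}$ also contains the unrestricted exponential and logarithm.

We use three standard facts [3, Chs. 1, 3, 4].

1) Objects described by first-order formulas in definable objects, such as infima and closures, are definable.

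2) The domain of a definable function has a finite definable partition such that the function is continuous on each piece.

3) If $C$ is nonempty and definable, then $\dim({\rm cl}\,C\setminus C)<\dim C$. Closures and finite unions do not raise the largest dimension.

A *gauge* is a definable function $\theta:(0,1]\to(0,1]$. Suppose that $\omega:(0,1]\to[0,\infty)$ is definable, nondecreasing, and tends to zero at zero. Then $\theta(t)=\frac12\sup\{s\in(0,1]\mid\omega(s)\le t\}$ is a gauge, and

$$0<s\le\theta(t)\quad\Longrightarrow\quad\omega(s)\le t.\tag{6}$$

This applies in particular to the modulus of continuity of a continuous definable function on $W$.

For sequences tending to zero, write $a_k\ll b_k$ if, for every gauge $\theta$, we have $a_k\le\theta(b_k)$ for all large $k$. Our assumption on the parameters is the following.

d) For large $k$ there are indices $j_0\le\dots\le j_n\le k$, depending on $k$, such that $j_0\to\infty$ and

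$$s_k\ll\epsilon_k,\qquad\epsilon_{j_0}\ll\eta_k,\qquad\epsilon_{j_{i+1}}\ll s_{j_i}\quad(0\le i<n).\tag{7}$$

*Remark:* The parameters can be fixed without knowing the problem. In $\mathbb R_{\rm an}$, every gauge exceeds some power $t^N$ near zero [4]. Hence $a_k\ll b_k$ follows from $\log a_k/\log b_k\to\infty$. With $\ell_k=\log(k+2)$ and any $\beta\in(0,1)$, take

$$s_k=2^{-k},\qquad\epsilon_k=2^{-k/\ell_k},\qquad\eta_k=2^{-k^\beta},\tag{8}$$

and $j_i=\lceil k/\ell_k^{2(n-i)}\rceil$. The three ratios of logarithms in (7) are at least of order $\ell_k$, $k^{1-\beta}/\ell_k^{2n+1}$ and $\ell_k$. So d) holds for every $n$.

In $\mathbb R_{\rm an,exp}$, every definable function of one variable is eventually bounded by an iterated exponential [4]. Let $T(0)=1$ and $T(i+1)=e^{T(i)}$. Then d) holds with $s_k=1/T(k^2+k)$, $\epsilon_k=1/T(k^2)$, $\eta_k=1/T(k)$ and $j_i=k-n+i$.

We first organize the discontinuities of $w$, by Baire's device of repeatedly passing to a set of discontinuity. Put $M=1+\max_Wf_2$ and $\bar w=\min(w,M)$. Then $\bar w(x)=w(x)$ if $S(x)\neq\emptyset$, and $\bar w(x)=M$ otherwise.

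*Lemma 1:* Under assumptions a) and c), there are compact definable sets

$$X=K_n\supset K_{n-1}\supset\dots\supset K_0\supset K_{-1}=\emptyset$$

such that the restriction of $\bar w$ to each $K_i\setminus K_{i-1}$ is continuous.

*Proof:* Suppose that $K_i$ has been constructed, with $\dim K_i\le i$. Partition it into finitely many definable pieces $C$ on which $\bar w$ is continuous. Let $K_{i-1}$ be the closure of the union of the sets ${\rm cl}\,C\setminus C$. It is contained in $K_i$, has dimension at most $i-1$, and is empty if $i=0$. A point of $K_i\setminus K_{i-1}$ lies in the closure of no piece but its own. It therefore has a neighborhood in $K_i$ contained in that piece, which proves continuity. ■

The next lemma is the main step.

*Lemma 2:* Under assumptions a) and c), there is a gauge $\theta$ with the following property. Let $\delta\in(0,1]$ and $0<\sigma_i\le\tau_i\le1$, $i=0,\dots,n$, satisfy

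$$\tau_0\le\theta(\delta),\qquad\tau_{i+1}\le\theta(\sigma_i)\quad(0\le i<n).\tag{9}$$

Then for every $x\in X$ there is an index $i$ such that every $y$ with

$$G(x,y)\le\tau_i,\qquad G_1(x,y)\le\tau_i,\qquad f_2(x,y)\le w(x,\sigma_i)+\tau_i\tag{10}$$

satisfies ${\rm dist}((x,y),\Gamma)<\delta$.

*Proof (Construction of the Gauge):* For $\rho\in(0,1]$ and $0\le i\le n$, consider the compact set

$$A_i(\rho)=\{(x',x,y)\in K_i\times W\mid{\rm dist}(x',K_{i-1})\ge\rho,\ {\rm dist}((x,y),\Gamma)\ge\rho\}$$

and the function

$$e(x',x,y)=\max\{\|x-x'\|,\ G(x,y),\ G_1(x,y),\ f_2(x,y)-\bar w(x')\}.$$

By Lemma 1, $e$ is continuous on $A_i(\rho)$. It is also positive there. Indeed, $e\le0$ would give $x'=x$, $y\in S(x)$, $g_1(x,y)\le0$ and $f_2(x,y)\le w(x)$, so that $(x,y)\in\Gamma$. Therefore

$$\mu(\rho)=\min\Big\{\rho,\ \min_i\ \min_{A_i(\rho)}e\Big\}$$

is a gauge.

By (6), there is a gauge $\lambda$, with $\lambda(\sigma)\le\sigma$, such that

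$$|f_2(x,y)-f_2(x',y)|\le\sigma,\qquad|G(x,y)-G(x',y)|\le\sigma$$

whenever $x,x'\in X$, $y\in Y_1$ and $\|x-x'\|\le\lambda(\sigma)$. Define

$$\theta(t)=\tfrac13\min\{\mu(t/2),\ \mu(\lambda(t)/2)\}.$$

*(Choice of the Index):* Put $\rho_0=\delta$ and $\rho_{i+1}=\lambda(\sigma_i)$ for $0\le i\le n$. By (9),

$$\rho_{i+1}\le\sigma_i\le\tau_i\le\tfrac13\mu(\rho_i/2)\le\rho_i/6\qquad(0\le i\le n).\tag{11}$$

Given $x\in X$, let $i$ be the least index in $\{0,\dots,n\}$ with ${\rm dist}(x,K_i)\le\rho_{i+1}$. It exists because $K_n=X$. Choose $x'\in K_i$ with $\|x-x'\|\le\rho_{i+1}$. By minimality, or because $K_{-1}=\emptyset$, we have ${\rm dist}(x,K_{i-1})>\rho_i$. Hence (11) gives

$${\rm dist}(x',K_{i-1})\ge\rho_i/2.$$

*(Estimate of the Distance):* Let $y$ satisfy (10). Then $y\in Y_1$. We claim that $f_2(x,y)-\bar w(x')\le2\tau_i$.

If $S(x')=\emptyset$, the left side is negative. Otherwise take $y'\in R(x')$. The choice of $\lambda$ gives $G(x,y')\le\sigma_i$ and $f_2(x,y')\le w(x')+\sigma_i$. Thus $w(x,\sigma_i)\le\bar w(x')+\sigma_i$, and the claim follows from (10).

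The other three terms of $e(x',x,y)$ are at most $\tau_i$. By (11),

$$e(x',x,y)\le2\tau_i<\mu(\rho_i/2),$$

so $(x',x,y)\notin A_i(\rho_i/2)$. Since $x'$ meets the conditions in the definition of that set, we must have ${\rm dist}((x,y),\Gamma)<\rho_i/2\le\delta$. ■

*Corollary 1:* Let assumptions a)–d) hold. For $k$ in an infinite set, let $(z^k,c^k)$ satisfy (5b), and let it satisfy (5c) and the constraints (5d) with $j=j_0,\dots,j_n$ to within $s_k$. If $\eta_kc^k$ is bounded, then $\Gamma\ne\emptyset$ and ${\rm dist}(z^k,\Gamma)\ll\eta_k$.

*Proof:* Fix a gauge $\gamma$ and set

$$\delta=\gamma(\eta_k),\qquad\sigma_i=s_{j_i}/2,\qquad\tau_i=\sqrt{\epsilon_{j_i}}.\tag{12}$$

For large $k$ we have $s_{j_i}\le\epsilon_{j_i}$, and so $\sigma_i\le\tau_i$. Applying (7) to the gauges $\theta(\gamma(t))^2$ and $\theta(t/2)^2$ gives (9) for large $k$.

Let $\eta_kc^k\le B$. By (7), $\tau_i\le\tau_0\le\eta_k^2$ for large $k$. Therefore, for large $k$,

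$$c^k\epsilon_{j_i}+2s_{j_i}\le(B/\eta_k+2)\tau_i^2\le\tau_i.\tag{13}$$

Using (5d), (4), $s_k\le s_{j_i}$ and (13) in turn, we obtain

$$f_2(z^k)\le p^{j_i}(x^k)+c^k\epsilon_{j_i}+s_k\le w(x^k,\sigma_i)+\tau_i.$$

Also $G(z^k)\le s_k\le\tau_i$ and $G_1(z^k)\le\tau_i$. Thus $z^k$ satisfies (10) for every $i$, and Lemma 2 gives ${\rm dist}(z^k,\Gamma)<\gamma(\eta_k)$. ■

In the opposite direction, no feasible point of (1) is lost.

*Lemma 3:* Under assumptions a)–d), for every $z\in\Gamma$ there is a number $C(z)$ such that $(z,C(z))$ is feasible for (5) for all $k$.

*Proof:* The function $\omega(s)=w(x)-w(x,s)$ is finite, definable and nondecreasing, and it tends to zero at zero. By (6) and $s_j\ll\epsilon_j$, we have $\omega(s_j)\le\epsilon_j$ for large $j$. So $C(z)=\sup_j\omega(s_j)/\epsilon_j$ is finite. By (4),

$$f_2(z)-p^j(x)\le\omega(s_j)\le C(z)\epsilon_j.\qquad■$$

We can now state the main theorem.

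*Theorem 1:* Let assumptions a)–d) hold, and let $(z^k,c^k)$ be approximate solutions of (5).

i) The values $v_k$ converge to $v$, finite or not. If $\Gamma\neq\emptyset$, then $f_1(z^k)\to v$ and ${\rm dist}(z^k,\Gamma)\ll\eta_k$.

ii) If (1) has a solution, then $\{c^k\}$ is bounded and $f_1(z^k)=v+O(\eta_k)$. The sequence $\{z^k\}$ has accumulation points, and each of them solves (1).

iii) If (1) has no solution, then $c^k\to\infty$.

Statement i) remains true if (5d) is imposed only for the $n+1$ indices $j_0,\dots,j_n$.

*Proof (Convergence of the Values):* Suppose first that $\Gamma=\emptyset$. By Corollary 1, $\eta_kc^k$ has no bounded subsequence. Since $f_1$ is bounded on $W$, both $v_k$ and $c^k$ tend to infinity.

Now let $\Gamma\ne\emptyset$. For every $z\in\Gamma$, Lemma 3 gives

$$f_1(z^k)+\eta_kc^k\le v_k+\eta_k\le f_1(z)+\eta_k(C(z)+1).\tag{14}$$

So $\eta_kc^k$ is bounded, and Corollary 1 gives ${\rm dist}(z^k,\Gamma)\ll\eta_k$. By (6), there is a gauge $\gamma$ such that points of $W$ at distance at most $\gamma(t)$ have $f_1$-values differing by at most $t$. Hence

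$$f_1(z^k)\ge v-\eta_k\qquad\text{for large }k.\tag{15}$$

Since $z\in\Gamma$ is arbitrary, (14) and (15) prove i). The lower bounds have used only the constraints with indices $j_0,\dots,j_n$, which proves the last sentence of the theorem.

*(Feasibility of the Accumulation Point):* Consider a subsequence along which $c^k\le\bar c$ and $z^k\to\bar z=(\bar x,\bar y)$. The limit satisfies $\bar x\in X$ and (5c). Fix $j$ and let $k\to\infty$ in the $j$th constraint (5d). By continuity of $p^j$ and (4),

$$f_2(\bar z)\le p^j(\bar x)+\bar c\,\epsilon_j\le w(\bar x)+s_j+\bar c\,\epsilon_j.$$

Letting $j\to\infty$ gives $\bar y\in R(\bar x)$. Thus $\bar z\in\Gamma$.

*(Optimality of the Accumulation Point):* By i), every such $\bar z$ has $f_1(\bar z)=v$. Since $W$ is compact, a bounded subsequence of $\{c^k\}$ therefore produces a solution of (1). This proves iii).

Conversely, let $z^*$ solve (1). Taking $z=z^*$ in (14) and using (15), we obtain for large $k$

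$$c^k\le C(z^*)+2,\qquad-\eta_k\le f_1(z^k)-v\le(C(z^*)+1)\eta_k.$$

The preceding argument now applies to every convergent subsequence of $\{z^k\}$. This proves ii). ■

For subanalytic data and the schedule (8), the error in ii) is $O(2^{-k^\beta})$.

The method of [14] uses exact minimizers of the barrier problem, which allows $y$ to be eliminated. That feature can be kept under one further assumption, which concerns a single decision of the leader.

e) Problem (1) has a solution $(x^*,y^*)$ with $R(x^*)=\{y^*\}$.

Consider the problem

$$\min_{x,y_1,\dots,y_k,c}\ f_1(x,y_k)+\eta_kc\tag{16a}$$

$$\text{subject to }x\in X,\quad c\ge0\tag{16b}$$

$$P^j(x,y_j)=\min_yP^j(x,y)<\infty,\qquad j=1,\dots,k\tag{16c}$$

$$g_1(x,y_j)\le c\,\epsilon_j\mathbf 1,\quad\|y_j-y_k\|\le c\,\epsilon_j,\qquad j=1,\dots,k.\tag{16d}$$

If $P^j$ is strictly convex in $y$, then (16c) determines $y_j$ as a function of $x$, and (16) is a problem in $(x,c)$ alone.

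*Theorem 2:* Let assumptions a)–e) hold. Then (16) is feasible. Let $(x^k,y_1^k,\dots,y_k^k,c^k)$ be a feasible point whose objective value is within $\eta_k$ of the infimum, and put $z^k=(x^k,y_k^k)$. Then $f_1(z^k)=v+O(\eta_k)$, and every accumulation point of $\{z^k\}$ solves (1).

*Proof (Convergence of the Values):* Let $\omega(s)$ be the maximum of

$$\max\{\|y-y^*\|,\ G_1(x^*,y),\ |f_1(x^*,y)-v|\}$$

over all $y$ with $G(x^*,y)\le s$ and $f_2(x^*,y)\le w(x^*)+s$. This function is definable and nondecreasing. By compactness and e), it tends to zero at zero. As in Lemma 3, $\omega(s_j)\le C\epsilon_j$ for some $C$ and all $j$.

By (4), a minimizer $\hat y_j$ of $P^j(x^*,\cdot)$ exists and is admissible in the definition of $\omega(s_j)$. Hence $(x^*,\hat y_1,\dots,\hat y_k,2C)$ is feasible for (16), with objective value at most $v+C\epsilon_k+2C\eta_k$. Since $\epsilon_k\le\eta_k$ for large $k$,

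$$f_1(z^k)+\eta_kc^k\le v+O(\eta_k).\tag{17}$$

In particular, $\eta_kc^k$ is bounded.

Use the parameters (12), with the gauge $\gamma$ from the proof of Theorem 1. For large $k$, relations (9) and (13) hold as before. By (4), (16c) and (16d), the point $y=y^k_{j_i}$ satisfies (10) at $x=x^k$, for each $i$. By Lemma 2, for some $i$ the point $(x^k,y^k_{j_i})$ is within $\gamma(\eta_k)$ of $\Gamma$. Moreover, for large $k$,

$$\|y^k_{j_i}-y^k_k\|\le\tau_i\le\tau_0\le\gamma(\eta_k).$$

Thus $f_1(z^k)\ge v-2\eta_k$. Together with (17), this gives the stated rate and a bound $c^k\le\bar c$.

*(Feasibility and Optimality of the Accumulation Point):* Let $z^k\to(\bar x,\bar y)$ along a subsequence. Fix $j$ and pass to a further subsequence on which $y_j^k\to\bar y_j$. Then

$$\|\bar y_j-\bar y\|\le\bar c\,\epsilon_j,\qquad G(\bar x,\bar y_j)\le s_j,\qquad G_1(\bar x,\bar y_j)\le\bar c\,\epsilon_j,$$

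and $f_2(\bar x,\bar y_j)\le p^j(\bar x)\le w(\bar x)+s_j$. Letting $j\to\infty$ shows that $(\bar x,\bar y)\in\Gamma$. Its objective value is $v$. ■

Finally, we check that (5) also handles the nondefinable problems of [14]. The argument is the classical one (compare [2]).

*Proposition 1:* Let assumptions a) and b) hold, with $s_k=O(\epsilon_k)$ and $\epsilon_k=o(\eta_k)$, as in (8). Suppose that $\Gamma\neq\emptyset$, that $f_2$ and $g$ are convex in $y$, and that for every $x\in X$ some $\hat y$ has $G(x,\hat y)<0$. Then every accumulation point of the $z$-components of approximate solutions of (5) solves (1).

*Proof:* Let $G(x,\hat y)=-\kappa<0$ and $G(x,y)\le s$. The point $(\kappa y+s\hat y)/(\kappa+s)$ lies in $S(x)$. By convexity, $w(x)-w(x,s)\le Ds/\kappa$, where $D=\max_Wf_2-\min_Wf_2$. The conclusion of Lemma 3 follows, and so does (14).

Hence $c^k\epsilon_k\to0$, and (5d) with $j=k$ gives $f_2(z^k)\le w(x^k)+o(1)$. Strictly feasible points are dense in $S(x)$ and remain feasible for nearby $x$, so $w$ is upper semicontinuous. Accumulation points therefore lie in $\Gamma$, and they are optimal by (14). ■

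## IV. An Application to the Min–Max Problem

The min–max problem with unseparate constraints in [14] is (1) with $f_1=f$ and $f_2=-f$. Theorems 1 and 2 apply to it directly, without concavity of $f$ or interior points.

We can also treat the pessimistic problem, in which the leader guards against every optimal response:

$$\min_{x\in X}\ \max_{y\in R(x)}f_1(x,y)\quad\text{subject to }S(x)\neq\emptyset,\ \ g_1(x,y)\le0\text{ for all }y\in R(x).\tag{18}$$

We use an epigraph form of Zeng's reformulation [17]. Let $I=[\min_Wf_1,\max_Wf_1]$. Give the leader the variables $\xi=(x,u,\alpha)\in X\times Y_1\times I$, and put

$$H(\xi,y)=\max\{f_1(x,y)-\alpha,\ G_1(x,y)\}.$$

Consider the Stackelberg problem

$$\min_{\xi,y}\ \alpha\quad\text{subject to }g(x,u)\le0,\quad H(\xi,y)\le0,\tag{19a}$$

$$y\text{ maximizes }H(\xi,\cdot)\text{ over }\{y'\in S(x)\mid f_2(x,y')\le f_2(x,u)\}.\tag{19b}$$

The follower in (19b) has no strictly feasible point when $u\in R(x)$. This obstructs the usual single-level reformulations [12], but it does not affect Theorem 1.

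*Theorem 3:* Let assumptions a) and c) hold, and let (18) be feasible. Apply method (5) to (19), with parameters satisfying b) and d) for that problem, and take approximate solutions. Then $v_k$ converges to the infimum of (18). If (18) has a solution, then $\{c^k\}$ is bounded, the leader's objective $\alpha^k$ is within $O(\eta_k)$ of the optimal value, and every accumulation point of $\{x^k\}$ solves (18). Otherwise $c^k\to\infty$.

*Proof:* If $u\in S(x)$, the follower's feasible set in (19b) contains $R(x)$. It equals $R(x)$ when $u\in R(x)$. Hence a pair $(x,\alpha)\in X\times I$ extends to a feasible point of (19) exactly when $S(x)\ne\emptyset$ and $H\le0$ on $R(x)$. This says that $x$ is feasible for (18) with cost at most $\alpha$.

The two problems therefore have the same infimum, one is solvable exactly when the other is, and the $x$-component of a solution of (19) solves (18). Problem (19) satisfies a) and c), so Theorem 1 applies. By compactness, every accumulation point of $\{x^k\}$ extends to an accumulation point of $\{(\xi^k,y^k)\}$. ■

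## V. Some Examples

The first example, which is of a standard type, shows why the method of [14] has to be modified.

*Example 1:* Let $X=[0,1]$. The follower minimizes $(y-1)^2$ subject to $xy\le0$ and $0\le y\le1$, and the leader minimizes $(y-\frac12)^2$. The response is $1$ at $x=0$ and $0$ elsewhere, so $v=\frac14$.

Suppose that the response is replaced by continuous functions of $x$ converging to it pointwise. They eventually take the value $\frac12$ somewhere, so the leader's minimum becomes $0$. No choice of a single continuous barrier response gives the correct value. Theorems 1 and 2 both apply to this problem.

The next example shows that the number $n+1$ in Theorem 1 cannot be reduced, even for a linear follower.

*Example 2:* Let $X=[0,1]^n$ and $y=(u,t,q_1,\dots,q_n)$. The leader minimizes $t$. The follower minimizes $-u$ subject to

$$u\le tx_i+q_i,\qquad x_iq_i\le0,\qquad0\le q_i\le t\le1\quad(i=1,\dots,n),\qquad0\le u\le2.$$

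Put $\chi(0)=1$ and $\chi(a)=a$ for $a>0$. For fixed $t$, the largest feasible $u$ is $t\min_i\chi(x_i)$. Every optimal response therefore has $t=1$, and $v=1$.

Let b) and d) hold, but at each stage keep (5d) only for some indices $j(1),\dots,j(l)$ with $l\le n$, chosen in any way. Take $x_i=\sqrt{s_{j(i)}}$ for $i\le l$ and $x_i=0$ for $i>l$.

With $s=s_{j(i)}$, the relation $G(x,y)\le s$ forces $t\le2$ and $q_i\le\sqrt s$, and hence $u\le4\sqrt s$. By (4), $p^{j(i)}(x)\ge-4\sqrt{s_{j(i)}}$. So this $x$, together with $y=0$ and

$$c=4\sup_j\sqrt{s_j}/\epsilon_j<\infty,$$

is feasible. The optimal values tend to $0$ instead of $1$.

The last example concerns assumption c). Bolte *et al.* [1] showed that two-level problems with $C^\infty$ data can have very irregular value functions. We show that the optimal value itself can depend on such data in a non-Borel way. We use Hurewicz's theorem: in the space of nonempty compact subsets of $[0,1]$ with the Hausdorff metric, the sets consisting only of rational numbers do not form a Borel family [8, Secs. 27.B and 33.B].

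*Theorem 4:* There is a family of solvable problems (1), indexed by the nonempty compact sets $K\subset[0,1]$, with the following properties.

i) Assumption a) holds, $n=n_2=1$, $f_2=(y-1)^2$, and $g$ is convex in $y$.

ii) The data are $C^\infty$ and depend continuously on $K$ in the $C^\infty$ topology.

iii) The optimal value is not a Borel function of $K$.

Consequently, no sequence of Borel functions of the data converges to the optimal value on this family. Nor is there a sequence of Borel maps from the data to $W$ all of whose accumulation points solve the problem.

*Proof (The Follower):* Let $X=[0,3]$ and $h_2(y)=(-y,y-1)$. Enumerate the rationals of $X$ without repetition as $q_1,q_2,\dots$. Let $\psi$ be a convex $C^\infty$ function that vanishes on $(-\infty,0]$ and is positive elsewhere. Define

$$g_2(x,y)=\sum_{i\ge0}a_i\,\psi(y-2^{-i})\prod_{l=1}^{i}(x-q_l)^2.$$

Choose $a_i>0$ so small that the derivatives of order at most $i$ of the $i$th term are bounded by $2^{-i}$ on $[-i-1,i+1]^2$. Then $g_2$ is $C^\infty$ and convex in $y$.

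At $x=q_l$, the constraint $g_2\le0$ means $y\le2^{1-l}$. At irrational $x$, it means $y\le0$. So the response is positive at rational $x$ and zero at irrational $x$.

*(The Leader):* Put $K'=K\cup\{\sqrt5\}$. Enumerate the open subintervals $I_i$ of $(-1,4)$ with rational endpoints. Choose $C^\infty$ functions $b_i\ge0$, positive exactly on $I_i$, whose derivatives of order at most $i$ are bounded by $2^{-i}$. The function

$$h_K(x)=\sum_i{\rm dist}(I_i,K')\,b_i(x)$$

is nonnegative and $C^\infty$, and its zero set in $X$ is $K'$. Its coefficients are bounded and 1-Lipschitz in $K$, so $h_K$ depends continuously on $K$ in the $C^\infty$ topology.

Let $g_1(x,y)=(y,h_K(x))$. Let $f_1$ be a fixed $C^\infty$ function of $x$ that equals $0$ on $[0,1]$ and $1$ on $[2,3]$. Then $\Gamma$ consists of the points $(x,0)$ with $x\in K'$ irrational. The minimum is attained. It equals $1$ if $K$ consists of rationals, and $0$ otherwise. Hurewicz's theorem gives iii).

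A pointwise limit of Borel functions is Borel, which proves the first consequence. If Borel maps $z^k(K)\in W$ had only solutions as accumulation points, compactness would give $f_1(z^k(K))\to v$. This proves the second. ■

## VI. Conclusion

For compact problems with continuous definable data, the convergence theorem of Shimizu and Aiyoshi holds without interior points, convexity, or regularity of the leader's constraints, once the leader compares barrier problems at several scales. The only condition left for optimality of the accumulation points is that a solution exist, and boundedness of $\{c^k\}$ characterizes that case. The same construction treats min–max and pessimistic problems.

As in [14], the results concern global solutions of the approximating problems, and they do not bound the cost of finding them. The estimates are asymptotic, with constants and starting indices that depend on the problem. We have not tested the method numerically.
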